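# Diffusion Limits via Level Crossings, with Application to Gibbs and Metropolis Jump Processes on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanterman's limit theorems state that two nearest-neighbor jump samplers on the real line, one of conditional-Gibbs type and one of Metropolis type, converge to diffusions that preserve the target density. We give one short proof of both theorems for every strictly positive, continuously differentiable density, with no growth conditions. The states of the sampler are read off from the level crossings of the diffusion. Its mean holding times are then, to first order, the terms of a quadratic variation sum, so the two processes keep the same time in the limit. The proof uses no semigroup convergence theory, tightness, local time, or moments of exit times.

## 1. Introduction

A sampler that takes many small steps should resemble a diffusion. Lanterman (2005, Theorems 6 and 7) makes this precise for two continuous-time processes that move by $\pm\epsilon$ under the guidance of a strictly positive, twice-differentiable density $\pi$ on $\mathbb R$. In each case, the assertion is that the process converges in the Skorohod topology to a specified diffusion, and that $\pi$ is stationary for that diffusion.

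Lanterman finds the pointwise limits of the generators by Taylor expansion and appeals to the semigroup theorems of Ethier and Kurtz (1986). Those theorems require Feller semigroups, a core for the limiting generator, and convergence in the supremum norm. These conditions are not checked in his paper. Related Langevin limits for Gaussian proposals (Gelfand and Mitter, 1991; Choi, 2019) assume that $\ln\pi$ has a bounded, Lipschitz gradient.

Our goal is to prove both of Lanterman's theorems from elementary Itô calculus, without adding any assumption on $\pi$.

### 1.1. An Example of the Trouble with Tails

The hypotheses allow the conditional-Gibbs process, which jumps to $x\pm\epsilon$ at rate $\pi(x\pm\epsilon)/\epsilon^2$, to explode. The set
$$S=\bigcup_{m\ge1}\Big([m,m+1)\cap\tfrac1{m!}\mathbb Z\Big)$$
is locally finite. Using narrow spikes, we can therefore build a smooth positive density with $\pi(x)=2^x$ on $S$.

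Take $\epsilon=1/n$ and start at $0$. To the right of $n$, the steps have a fixed rightward bias and the rates grow geometrically. Hence, for every $n$, the process reaches infinity in finite time with positive probability. A proof at full strength must allow for this. Ours only looks at the bounded region visited by the diffusion up to a given time, so it needs no separate treatment of the tails.

### 1.2. Three Kinds of Proof

Apart from semigroups, there are three standard approaches to limits of this type.

1. *Martingale problems* (Stroock and Varadhan, 1979, Chapter 11; Ethier and Kurtz, 1986, Section 7.4). One localizes, proves tightness, identifies the limit points, and supplies a separate uniqueness theorem.

2. *Local time* (Stone, 1963). Both processes are represented as time changes of a Brownian motion. Convergence rests on this representation, the occupation formula, and the joint continuity of Brownian local time.

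3. *Embedding* (Skorokhod, 1965; Étoré and Lejay, 2007; Ankirchner et al., 2020; Anagnostakis et al., 2023). A chain is realized inside the diffusion at stopping times. These times are controlled by computing their means and bounding their higher moments.

Our proof is closest to the third kind, and it uses two known ideas. The first is that a birth-and-death chain can be realized by crossings of unevenly spaced levels. This is implicit in Stone (1963) and explicit in Markowsky (2011). The second is that squared increments between crossings recover quadratic variation (Chacon et al., 1981; Karandikar, 1983; Székely and Szabados, 2004).

The simplification comes from comparing each mean holding time with the *squared length* of the corresponding crossing, rather than with its duration. The length is known by construction, so the duration never has to be estimated.

## 2. Background on Stochastic Processes

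### 2.1. Jump Processes and Their Convergence

**DEFINITION 1.** Given positive rates $q_\epsilon(x,x\pm\epsilon)$, let $q_\epsilon(x)$ be their sum. Let $(Z_k)$ be a Markov chain that moves from $x$ to $x\pm\epsilon$ with probability $q_\epsilon(x,x\pm\epsilon)/q_\epsilon(x)$. Let $(\xi_k)$ be independent mean-one exponential variables, independent of the chain. The *jump process* with these rates is
$$X_\epsilon(t)=Z_k\quad\text{for }T_k\le t<T_{k+1},\qquad T_k=\sum_{i<k}\frac{\xi_i}{q_\epsilon(Z_i)}.\tag{1}$$
If $T_\infty<\infty$, we set $X_\epsilon(t)=\infty$ for $t\ge T_\infty$.

We use the usual Skorohod topology on paths over $[0,\infty)$ (Ethier and Kurtz, 1986, Section 3.5). The state space is $\mathbb R$, or its one-point compactification when explosion is possible. We need only the fact that uniform convergence on bounded time intervals implies Skorohod convergence.

### 2.2. Tools from Itô Calculus

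A *solution* of a stochastic differential equation (SDE) will mean a weak solution defined for all $t\ge0$. We use Itô's formula, the Itô isometry, and optional stopping. To construct a solution, we also use Lévy's theorem that a continuous local martingale starting at zero with quadratic variation $t$ is a Wiener process. These are all in Karatzas and Shreve (1991).

For a Wiener process $W$ and progressively measurable integrands $K_\epsilon$ with locally bounded paths,
$$\int_0^tK_\epsilon^2\,du\to0\ \text{ in probability}\quad\Longrightarrow\quad\int_0^tK_\epsilon\,dW\to0\ \text{ in probability}.\tag{2}$$
Indeed, stopping when $\int K_\epsilon^2\,du$ reaches $\eta$ and applying the isometry gives
$$\Pr\Big\{\Big|\int_0^tK_\epsilon\,dW\Big|>\delta\Big\}\le\frac{\eta}{\delta^2}+\Pr\Big\{\int_0^tK_\epsilon^2\,du\ge\eta\Big\}.$$

## 3. The Two Samplers

Write $\pi\propto e^{E}$, so that $E'=\pi'/\pi$. In this section, $y=x\pm\epsilon$.

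### 3.1. Conditional-Gibbs Style

The rates and limiting SDE of Lanterman's Theorem 6 are
$$q_\epsilon(x,y)=\frac{\pi(y)}{\epsilon^2},\qquad dX=2E'(X)\pi(X)\,dt+\sqrt{2\pi(X)}\,dW.\tag{3}$$

### 3.2. Metropolis Style

Those of his Theorem 7 are
$$q_\epsilon(x,y)=\frac1{2\epsilon^2}\min\Big\{\frac{\pi(y)}{\pi(x)},1\Big\},\qquad dX=\tfrac12E'(X)\,dt+dW.\tag{4}$$

### 3.3. A Common Form

Define $c(x,z)=\pi(x)\pi(z)$ in the first case and $c(x,z)=\frac12\min\{\pi(x),\pi(z)\}$ in the second. The function $c$ is positive, continuous, and symmetric on $\mathbb R^2$. Its diagonal $\gamma(x)=c(x,x)$ is $\pi^2$ or $\pi/2$, respectively. Both (3) and (4) now read
$$q_\epsilon(x,y)=\frac{c(x,y)}{\epsilon^2\pi(x)},\qquad dX=\frac{\gamma'(X)}{\pi(X)}\,dt+\sqrt{\frac{2\gamma(X)}{\pi(X)}}\,dW.\tag{5}$$

## 4. Limiting Cases of the Two Samplers

The idea is easiest to see for a Wiener process. Recording its successive displacements of size $\epsilon$ produces a simple random walk. If each step is assigned a mean holding time $\epsilon^2$, then the total assigned by time $t$ is a sum of squared increments of the Wiener path. That sum tends to the quadratic variation, which is $t$. The same reasoning applies to (5) once the levels are suitably spaced.

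**THEOREM 1.** *Let $\pi$ be a strictly positive, continuously differentiable probability density on $\mathbb R$. Consider the jump processes $X_\epsilon$ and the SDE given by either (3) or (4).*

*(a) For every initial distribution $\nu$ on $\mathbb R$, the SDE has a solution $X$, unique in law.*

*(b) If the distribution of $X_\epsilon(0)$ converges weakly to $\nu$ as $\epsilon\to0$, then the processes can be constructed on one probability space so that, for every $H<\infty$,*
$$\sup_{t\le H}|X_\epsilon(t)-X(t)|\to0\quad\text{in probability}.\tag{6}$$
*In particular, $X_\epsilon\Rightarrow X$ in the Skorohod topology.*

*(c) If $\nu=\pi(x)\,dx$, then $X$ is a stationary process.*

*Remark:* A twice-differentiable density is continuously differentiable, so Theorem 1 contains both of Lanterman's theorems. Also, (6) shows that the probability of explosion before time $H$ tends to zero.

The proof occupies the rest of this section. We let $\epsilon\to0$ along an arbitrary sequence and usually suppress it in the notation.

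### 4.1. Constructing the Diffusion

This step is the classical change of scale and time (Karatzas and Shreve, 1991, Section 5.5). Set
$$s(x)=\int_0^x\frac{dz}{\gamma(z)},\qquad\sigma(x)=\sqrt{\frac{2}{\pi(x)\gamma(x)}}.$$
We have $1/\gamma\ge1$ outside $\{\pi>1\}$, a set of length at most one. Thus $s$ is a $C^2$ diffeomorphism of $\mathbb R$ onto $\mathbb R$. By Itô's formula, $X$ solves (5) if and only if $Y=s(X)$ satisfies
$$dY=\sigma(X)\,dW.\tag{7}$$

Choose starting points $x_0=X_\epsilon(0)$ and $X(0)$ by applying the quantile functions of their distributions to a single uniform variable. Then $x_0\to X(0)$ almost surely.

Let $B$ be $s(X(0))$ plus an independent Wiener process, and put
$$h=\sigma\circ s^{-1},\qquad A(u)=\int_0^uh(B(v))^{-2}\,dv.$$
Since $B$ spends infinite time in $[-1,1]$, we have $A(\infty)=\infty$. The process $Y=B\circ A^{-1}$ is a continuous local martingale with quadratic variation $A^{-1}(t)=\int_0^th(Y)^2\,du$. By Lévy's theorem, $W=\int dY/h(Y)$ is a Wiener process. Hence $X=s^{-1}(Y)$ is a solution.

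From here on, we use only that $X$ solves the SDE in some filtration $(\mathcal F_t)$, that each $x_0$ is $\mathcal F_0$-measurable, and that $x_0\to X(0)$ almost surely.

### 4.2. Finding the Sampler in the Diffusion

To each lattice point $x_j=x_0+j\epsilon$, $j\in\mathbb Z$, attach a level $y_j$ by
$$y_0=Y(0),\qquad y_{j+1}-y_j=\frac{\epsilon}{c(x_j,x_{j+1})}.\tag{8}$$

Set $\tau_0=0$. If $Y(\tau_k)=y_j$, put $Z_k=x_j$, and let $\tau_{k+1}$ be the first later time at which $Y$ equals $y_{j-1}$ or $y_{j+1}$. This time is finite: a bounded martingale has finite total quadratic variation, whereas $\sigma^2(X)$ is bounded away from zero while $Y$ stays between these two levels.

Optional stopping, conditionally on $\mathcal F_{\tau_k}$, gives the gambler's ruin formula. On $\{Z_k=x_j\}$,
$$\Pr\{Z_{k+1}=x_{j+1}\mid\mathcal F_{\tau_k}\}=\frac{y_j-y_{j-1}}{y_{j+1}-y_{j-1}}=\frac{c(x_j,x_{j+1})}{c(x_j,x_{j+1})+c(x_j,x_{j-1})}.$$
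Thus $(Z_k)$ is exactly the chain of Definition 1. Take $(\xi_k)$ independent of $\mathcal F_\infty$ and define $X_\epsilon$ by (1).

### 4.3. The Positions Agree

Let
$$N(u)=\sup\{k:\tau_k\le u\},\qquad\bar u=\sup\{\tau_k:\tau_k\le u\}.$$
Fix $t$. We claim that, almost surely, $N(t)<\infty$ for all small $\epsilon$, and
$$\sup_{u\le t}|Z_{N(u)}-X(u)|\to0,\qquad\sup_{u\le t}|X(\bar u)-X(u)|\to0.\tag{9}$$

Fix a sample path, choose $R>\sup_{u\le t}|X(u)-X(0)|$, and let $n=\lceil R/\epsilon\rceil$. By (8), $y_j-y_0$ is a Riemann-type sum for $\int_{x_0}^{x_j}dz/c(z,z)=s(x_j)-s(x_0)$. Since $1/c$ is uniformly continuous on compact sets and $s(x_0)\to y_0$,
$$\max_{|j|\le n}|y_j-s(x_j)|\to0.$$
In particular, $Y([0,t])\subset(y_{-n},y_n)$ for small $\epsilon$. A continuous path on $[0,t]$ makes only finitely many crossings among finitely many levels, so $N(t)<\infty$.

If $u\le t$ and $Z_{N(u)}=x_j$, then $|j|<n$ and $y_{j-1}<Y(u)<y_{j+1}$. Both bounds are $s(x_j)+o(1)$, uniformly in $j$. Applying $s^{-1}$ gives the first limit in (9). The second follows because $N(\bar u)=N(u)$.

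### 4.4. The Clocks Agree

We next show that, for each $t$,
$$T_{N(t)}\to t\quad\text{in probability}.\tag{10}$$
The calculations take place on the event $\{N(t)<\infty\}$, whose probability tends to one.

Write $m_k=1/q_\epsilon(Z_k)$ for the mean holding time and $\Delta_k=Y(\tau_{k+1})-Y(\tau_k)$ for the corresponding crossing. By (5), (8), and (9),
$$\frac{\Delta_k^2}{m_k}=\frac{c(Z_k,Z_k+\epsilon)+c(Z_k,Z_k-\epsilon)}{\pi(Z_k)\,c(Z_k,Z_{k+1})^2}=(1+o(1))\,\sigma^2(X(\tau_k)),\tag{11}$$
almost surely, uniformly over $k<N(t)$.

Apply Itô's formula to $(Y-Y(\tau_k))^2$ on each crossing interval, divide by $\sigma^2(X(\tau_k))$, and add. This gives
$$
\begin{aligned}
&\sum_{k<N(t)}\frac{\Delta_k^2}{\sigma^2(X(\tau_k))}+\frac{(Y(t)-Y(\bar t))^2}{\sigma^2(X(\bar t))}\\
&\qquad=\int_0^t\frac{\sigma^2(X(u))}{\sigma^2(X(\bar u))}\,du+2\int_0^t\frac{(Y(u)-Y(\bar u))\,\sigma(X(u))}{\sigma^2(X(\bar u))}\,dW(u).
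\end{aligned}\tag{12}
$$
By (9), almost surely, the second term on the left tends to $0$, and the two integrands tend uniformly to $1$ and $0$, respectively. By (2), the sum on the left therefore tends to $t$ in probability. Now (11) yields
$$M:=\sum_{k<N(t)}m_k\to t\quad\text{in probability}.$$

Given $\mathcal F_\infty$, the variable $T_{N(t)}=\sum_{k<N(t)}m_k\xi_k$ has mean $M$ and variance
$$\sum_{k<N(t)}m_k^2\le M\max_{k<N(t)}m_k.$$
The maximum is $O(\epsilon^2)$ on almost every path, since the $Z_k$ involved stay in a bounded set. Chebyshev's inequality, applied conditionally, proves (10).

### 4.5. Convergence of the Paths

Fix $H$ and $0<\delta<1$. Since $u\mapsto T_{N(u)}$ is nondecreasing, applying (10) at finitely many multiples of $\delta/2$ shows that, with probability tending to one,
$$N(H+1)<\infty\quad\text{and}\quad|T_{N(u)}-u|<\delta\ \text{ for all }u\le H+1.$$
On this event, every $t\le H$ satisfies
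$$T_{N((t-\delta)^+)}\le t<T_{N(t+\delta)}.$$
Because $N$ increases by unit steps, (1) gives $X_\epsilon(t)=Z_{N(u)}$ for some $u$ with $|u-t|\le\delta$. Consequently,
$$\sup_{t\le H}|X_\epsilon(t)-X(t)|\le\sup_{u\le H+1}|Z_{N(u)}-X(u)|+\sup_{\substack{u,t\le H+1\\|u-t|\le\delta}}|X(u)-X(t)|.$$
The first term vanishes as $\epsilon\to0$, by (9). The second vanishes as $\delta\to0$, by continuity of $X$. This proves (b).

The argument applies to any solution $X$ if we take $x_0=X(0)$. The law of $X_\epsilon$ then depends only on $\nu$, so the same is true of its limit. This completes (a).

### 4.6. Stationarity

Start each $X_\epsilon$ from $\pi(x)\,dx$. Since
$$\int_0^\epsilon\sum_{j\in\mathbb Z}\pi(x+j\epsilon)\,dx=1,$$
the density $\pi$ is summable on almost every lattice $x+\epsilon\mathbb Z$. The initial distribution is a mixture of the normalized restrictions $\mu_x$ of $\pi$ to these lattices.

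On such a lattice $\pi$ is bounded, so the rate matrix $Q$ of either sampler is bounded. The symmetry of $c$ gives detailed balance,
$$\pi(y)q_\epsilon(y,z)=\pi(z)q_\epsilon(z,y).$$
Hence $\mu_xQ=0$ and $\mu_xe^{tQ}=\mu_x$. Thus $X_\epsilon$ is a mixture of stationary processes and is itself stationary. By (6), its finite-dimensional distributions converge to those of $X$, which are therefore invariant under time shifts. This proves (c). ∎

## 5. Conclusions

Both of Lanterman's limit theorems hold for every strictly positive $C^1$ density on the line, with explosion treated as in Definition 1. The convergence could also be deduced from the general martingale-problem or local-time theorems of Section 1.2. Our contribution is a proof that does without them, and it makes two main savings:

1. Convergence reduces to a Riemann sum, the ratio (11), and Itô's formula for a square. These replace tightness and identification of limits, or local-time theory, or exit-time estimates. Uniqueness in law comes out as a consequence.

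2. Stationarity passes directly from the samplers to the diffusion, so there is no core to identify and no boundary term to control.

The proof depends on having one dimension, nearest-neighbor moves, and continuous positive coefficients. Higher dimensions and diffusions with sticky points still call for the more general methods.
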